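# On the Complexity of Stochastic Central Finite-Difference Methods on Landscapes with Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic function evaluations are needed to descend through a nonconvex landscape when the sampled functions have Lipschitz Hessians and common random numbers are available. The landscape has no spurious valleys and is described by a *profile*, a lower bound on the gradient norm at each objective level. The profile may vanish, so saddle points are allowed. We give one adaptive sampling method, which does not know the profile, whose cost is governed by a Hölder-$2/3$ envelope of the profile. Whenever this envelope is comparable to a regular profile and the dimension $d$ is large enough, we prove a lower bound for all randomized algorithms that matches up to logarithms, including the factor $d$. The results cover both two evaluations per sample and unlimited sample reuse. As a consequence, $2/3$ is the exact Łojasiewicz exponent at which passing a saddle point changes from polynomially to exponentially expensive.

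## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],$$

where only values of $f$ can be observed and one sample $\zeta$ may be used at several points. Bollapragada and Karamanli [1] estimate $\nabla F$ by central differences. They select sample sizes by the norm condition, which keeps the sampling error proportional to the gradient norm. For sampled functions with Lipschitz gradients and Hessians, they reach $\|\nabla F\|^2\le\epsilon$ with $O(d\epsilon^{-2})$ evaluations.

A fixed sample size gives the same bound, so it does not show what adaptivity achieves. Adaptive sampling is meant to spend little where the landscape is steep and more where it is flat. On a nonconvex landscape, however, the gradient is also small near saddle points, and there the norm condition can demand arbitrarily many samples. We ask what a given landscape really costs, and which sampling rule pays no more than that.

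Suppose that $\|\nabla F(x)\|\ge\phi(t)$ at depth $t=F(x_0)-F(x)$, and that the goal is to reach depth $\Delta$. With the Lipschitz constants scaled to one, define the *envelope*

$$\hat\phi(t)=\max_{t\le t'\le\Delta}\big\{\phi(t')-5(t'-t)^{2/3}\big\}.\tag{1}$$

It can be positive where $\phi$ vanishes. We prove the following.

1. Without spurious valleys, every point at depth $t$ has a gradient of order $\hat\phi(t)$ or negative curvature of order $\hat\phi(t)^{1/2}$. No strict saddle assumption is needed.
2. One method has cost $\tilde O(d\,\mathcal C_m(\hat\phi))$ for every profile. The functional $\mathcal C_m$ is explicit, and $m$ is the number of evaluations allowed per sample.
3. This cost is optimal for regular profiles, and for profiles with zeros whose envelope is comparable to a regular one. With two evaluations per sample and gradient variance $\sigma^2$, it equals
$$\tilde\Theta\Big(d\sigma^2\int_0^\Delta\hat\phi(t)^{-7/2}\,dt\Big).$$

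Section 2 fixes the model. Section 3 contains the method and both bounds, Section 4 evaluates them on examples, and Section 5 states what remains open.

### 1.1 Literature Review

The norm condition comes from [2] and was developed for finite differences in [1, 3]. The $O(d\varepsilon^{-4})$ bound for $\|\nabla F\|\le\varepsilon$ is due to [4]. For gradient oracles, the exponent improves to $3$ with variance reduction [5] and to $7/2$ with a Lipschitz Hessian [6]. See [7, 8] for lower bounds. Zeroth-order lower bounds with a factor $d$ are known for convex problems [9] and, recently, for nonconvex problems with Lipschitz sampled functions [10, 11]. These bounds do not depend on the shape of the landscape.

The closest landscape-dependent results are the upper bounds of Fatkhullin et al. [12] under a global Kurdyka–Łojasiewicz inequality and the lower bounds of Masiha et al. [13] for power profiles. They concern gradient oracles and exclude saddle points. Analyses that allow saddles usually assume negative curvature at them [14, 15]. A local relative of our Lemma 1 is the Morse–Bott property of analytic functions with Łojasiewicz exponent $1/2$ [16].

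We borrow several ideas:

- The method uses recursive gradient tracking [5, 7], curvature search by gradient differences [17], the coupling argument of [15], median selection [18], and the doubling and halving of stochastic trust-region methods [19].
- Spurious valleys were studied in [20], and covering numbers of near-critical values in [21].
- The lower bound uses hidden paths [22], built at several scales as in [23], and charges for one hidden direction at each stage as in [10, 11]. It also uses random deletion in the manner of [24] and Gaussian mixtures as in [25].

### 1.2 Notation

Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the lower bound and may depend on $\beta$ (Assumption 2) in the upper bound. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2 Preliminaries

The first two assumptions are those of [1].

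**Assumption 1.** $F$ is bounded below. Every $f(\cdot,\zeta)$ has an $L_f$-Lipschitz gradient and an $M_f$-Lipschitz Hessian.

Replacing $f$ by $M_f^2L_f^{-3}f(L_fx/M_f,\zeta)$, we take $L_f=M_f=1$.

**Assumption 2.** $\mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta\|\nabla F(x)\|^2+\sigma^2$ for all $x$.

We take $\sigma\ge1$ throughout.

**Assumption 3.** Samples are independent and identically distributed. In the model $m=2$, each sample is used at one pair of points, chosen together. In the model $m=\infty$, samples may be reused adaptively without limit.

Write $t(x)=F(x_0)-F(x)$. A *profile* is a continuous function $\phi:[0,\Delta]\to[0,1]$.

**Assumption 4.** Every $x$ with $0\le t(x)\le\Delta$ satisfies the following.

1. $\|\nabla F(x)\|\ge\phi(t(x))$.
2. A continuous path in $\{F\le F(x)\}$ joins $x$ to a point of depth at least $\Delta$.

Let $W_m(\phi)$ be the smallest number of evaluations with which some randomized algorithm outputs a point of depth at least $\Delta$, with probability at least $2/3$, on every instance satisfying Assumptions 1–4. This algorithm may know $\phi$.

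For a positive profile $\psi$, the *$\psi$-distance* between depths $t<t'$ is $\int_t^{t'}du/\psi(u)$. It is the length of a path that descends with slope $\psi$. Put

$$\ell_2(\tau)=\sqrt\tau,\qquad\ell_\infty(\tau)=\sigma.$$

These will be the distances over which one gradient estimate of accuracy $\tau$ can be maintained.

**Definition 1.** Let $\mathcal N_m(\psi,\tau)$ be the largest number of depths at which $\psi\le\tau$ and whose pairwise $\psi$-distances are at least $\ell_m(\tau)$. Set

$$\mathcal C_m(\psi)=\sup_{0<\tau\le1}\frac{\sigma^2}{\tau^2}\,\mathcal N_m(\psi,\tau),\qquad\bar{\mathcal N}_m(\psi)=\sup_{0<\tau\le1}\mathcal N_m(\psi,\tau).$$

If $\psi$ has a zero, set $\mathcal C_m(\psi)=\infty$.

Taking $\tau=\min\psi$ and $\tau=1$ gives the first two bounds below. The third follows by keeping every $\lceil\lambda^{3/2}\rceil$-th counted depth.

$$\mathcal C_m(\psi)\ge\frac{\sigma^2}{(\min\psi)^2},\qquad\mathcal C_m(\psi)\ge\Delta,\qquad\mathcal C_m(\psi')\le2\lambda^{7/2}\mathcal C_m(\psi)\ \text{ if }\psi\le\lambda\psi',\ \lambda\ge1.\tag{2}$$

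**Definition 2.** For $K\le1$, a profile $\psi$ is *$K$-regular* if $0<\psi\le K\min\{1,\Delta^{2/3}\}$ and $|\psi(t)-\psi(t')|\le K|t-t'|^{2/3}$.

A regular profile equals its envelope.

Our basic estimator is the spherical central difference

$$G(x)=d\,\frac{f(x+\nu u,\zeta)-f(x-\nu u,\zeta)}{2\nu}\,u,$$

where $u$ is uniform on the unit sphere and $\nu\le d^{-1/2}$. Its mean is $\nabla F_\nu(x)$, where $F_\nu$ is the average of $F$ over balls of radius $\nu$ [26]. The gradient and Hessian of $F_\nu$ are 1-Lipschitz and lie within $\nu$ of those of $F$.

The difference quotient is the average of $u^T\nabla f(x+su,\zeta)$ over $|s|\le\nu$. Setting $s=0$ changes it by at most $\nu$. It changes the difference of the quotients at $x$ and $x'$ by at most $\nu\|x-x'\|$. Since $\mathbb Euu^T=I/d$,

$$\mathbb E\|G(x)\|^2\le Cd(\sigma^2+\|\nabla F(x)\|^2),\qquad\mathbb E\|G(x)-G(x')\|^2\le4d\|x-x'\|^2,\tag{3}$$

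where the second bound uses the same $(\zeta,u)$ at both points.

Define

$$Y_x(w)=\tfrac12\big(G(x+w)-G(x-w)\big).$$

The two terms use independent $(\zeta,u)$ if $m=2$, and the same $(\zeta,u)$ if $m=\infty$. With $H=\nabla^2F_\nu(x)$, the Jacobian of $w\mapsto\mathbb EY_x(w)$ is within $\|w\|$ of $H$. Hence

$$\|\mathbb EY_x(w)-Hw\|\le\|w\|^2/2.\tag{4}$$

## 3 Theoretical Results

### 3.1 Convergence Results

Assumptions 1–4 hold throughout this subsection. Put

$$\lambda(x)=\max\{0,-\lambda_{\min}(\nabla^2F(x))\},\qquad\gamma(x)=\max\{\|\nabla F(x)\|,\lambda(x)^2\}.$$

The first lemma turns the first-order profile into second-order information.

**Lemma 1.** If $0\le t(x)\le\Delta$, then $\hat\phi(t(x))\le3\gamma(x)$.

*Proof.* Write $\gamma=\gamma(x)$ and fix $0<h\le\Delta-t(x)$. Choose $r>0$ with

$$h=\gamma r+\sqrt\gamma\,r^2/2+r^3/6.$$

The function $F^{(r)}(y)=\min_{\|w\|\le r}F(y+w)$ is continuous. By Taylor's theorem, $F^{(r)}(x)\ge F(x)-h$. At the end of the path in Assumption 4, $F^{(r)}\le F(x)-h$. So some $y$ on the path has $F^{(r)}(y)=F(x)-h$ and $F(y)\le F(x)$.

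Let $x'=y+w$ attain this minimum. If $\nabla F(x')\ne0$, then $\|w\|=r$ and $\nabla F(x')$ is a negative multiple of $w$. In that case put $g(s)=F(y+sw/r)$, so that $g(\pm r)\ge g(0)-h$. Taylor expansion at zero gives

$$2rg'(r)\ge3g(r)-4g(0)+g(-r)-\tfrac53r^3\ge-4h-\tfrac53r^3.$$

In either case,

$$\|\nabla F(x')\|\le\frac{2h}r+\frac56r^2\le3\gamma+\frac{17}{12}r^2\le3\gamma+5h^{2/3},$$

because $r^3\le6h$. The point $x'$ has depth $t(x)+h$, so $\phi(t(x)+h)-5h^{2/3}\le3\gamma$. The same bound is immediate for $h=0$. ∎

To use Lemma 1 we must detect negative curvature. The next lemma is proved in Appendix A.1.

**Lemma 2.** Let $\tau\in(0,1]$, $\nu=c\tau/\sqrt d$ and $\Lambda_\tau=C\log(2d/\tau)$. If $m=2$, suppose that $\|\nabla F(x)\|\le2$. There is a *curvature search* returning $\rho\in[0,1/16]$ and a unit vector $v$ such that, with probability at least $1-\delta$,

$$\lambda(x)\le\Lambda_\tau\max\{\rho,\sqrt\tau\},\qquad v^T\nabla^2F(x)v\le-2\rho\ \text{ if }\rho>0.$$

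It uses $\tilde O(d\sigma^2/\tau^2)$ evaluations if $m=2$, and $\tilde O(d/\tau)$ if $m=\infty$.

The method runs in phases. A phase has a level $\tau$ and a failure probability $\delta$. It uses $\ell=c\,\ell_m(\tau)$, $B=\lceil Cd\sigma^2/\tau^2\rceil$, and $\nu$ as in Lemma 2.

**Phase.** Initialize $n_0=\lceil C\log(2/\delta)\rceil$ gradient trackers, each as an independent mean of $B$ copies of $G(x)$. Repeat the following steps.

1. Let $\hat g$ be the tracker at the center of the smallest ball, among balls centered at trackers, that contains more than half of them. Put $\alpha=\min\{1,\|\hat g\|\}$.
2. If $m=\infty$ or $\alpha<\tau$, run the curvature search. Otherwise set $\rho=0$.
3. Put $\omega=\max\{\alpha,\rho^2\}$. If $\omega<\tau$, the phase ends and has *stalled*.
4. If $\alpha\ge\rho^2$, set $w=-\alpha\hat g/(4\|\hat g\|)$. Otherwise set $w=\pm\rho v$ with $\hat g^Tw\le0$. The next iterate is $x+w$.
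5. If the total length of the steps in this phase exceeds $\ell$, the phase ends and is *complete*. Otherwise add to each tracker an independent mean of $\lceil B\|w\|/\ell\rceil$ copies of
$$\frac{\|w\|}{\ell}\,Y_x\Big(\frac{\ell w}{\|w\|}\Big)\quad(m=2),\qquad2Y_{x+w/2}(w/2)\quad(m=\infty).$$

**Algorithm 1.** Start at $x_0$ with $\tau=1$, and run phase $i$ with $\delta=p/(2i^2)$. Halve $\tau$ after a stall. Replace $\tau$ by $\min\{1,2\tau\}$ after a complete phase.

The algorithm uses neither $\phi$ nor $\Delta$, and it evaluates each sample at most four times.

**Lemma 3.** A phase uses $\tilde O(d\sigma^2/\tau^2)$ evaluations. With probability at least $1-\delta$, every step satisfies

$$F(x+w)\le F(x)-\omega\|w\|/2,\tag{5}$$

and every point at which the search is run satisfies

$$\min\{1,\gamma(x)\}\le\Lambda_\tau^2\max\{\omega,\tau\}.\tag{6}$$

*Proof.* Every step has $\tau/4\le\|w\|\le\sqrt\omega$, so the loop runs at most $4\ell/\tau+1$ times. Each tracker therefore costs $O(B)$. For $m=\infty$, the searches cost $\tilde O(d\sigma/\tau^2)$ in total. For $m=2$, a search is followed by a stall or by a step of length $\rho\ge\sqrt\tau>\ell$, so there is at most one search. Divide a failure probability of $\delta/2$ equally among the possible searches.

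Let $x^0$ be the first point of the phase, and put $\tau_0=\tau(1+\|\nabla F(x^0)\|/\sigma)$. The error of each tracker is a martingale plus a bias. By (3), the conditional variances of the martingale sum to at most

$$V=Cd(\sigma^2+\|\nabla F(x^0)\|^2)/B.$$

The bias is at most $\nu$ for $m=\infty$. By (4), it is at most $\nu+\ell^2$ for $m=2$.

Freeze each martingale when its norm exceeds $\tau_0/200$. Its squared norm plus the unused part of $V$ is a nonnegative martingale with mean $V$. Increments of different trackers are conditionally independent, so products of these martingales are martingales. Thus any $k$ specified trackers are all frozen with probability at most $(200^2V/\tau_0^2)^k$. If the constant in $B$ is large, a union bound over subsets shows that more than half remain unfrozen, with probability at least $1-\delta/2$.

If more than half of the trackers have error at most $e$, then $\hat g$ has error at most $3e$. For small constants in $\ell$ and $\nu$, this gives $\|\hat g-\nabla F(x)\|\le\tau_0/40$. Since $\|x-x^0\|\le\sigma$, we have $\tau_0\le2\tau+\|\nabla F(x)\|$. Hence

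$$\|\hat g-\nabla F(x)\|\le\tfrac18\max\{\tau,\|\hat g\|\}.$$

In particular, Lemma 2 applies whenever it is invoked, and (6) follows. A gradient step decreases $F$ by at least $\frac78\alpha\|w\|-\frac12\|w\|^2=\frac34\alpha\|w\|$. A curvature step decreases it by at least $\rho^3(1-\frac18-\frac16)$. This proves (5). ∎

### 3.2 Complexity Results

**Theorem 1 (Upper Bound).** Suppose Assumptions 1–4 hold and $\mathcal C=\mathcal C_m(\hat\phi)<\infty$. With probability at least $1-p$, the objective decreases along the iterates of Algorithm 1, and depth $\Delta$ is reached within

$$Cd\,\mathcal C\log^C(2d\,\mathcal C/p)$$

evaluations.

*Proof.* With probability at least $1-p$, Lemma 3 holds in every phase. Consider the phases that end above depth $\Delta$. By Lemma 1 and (6), a stall at level $\tau$ and depth $t$ implies

$$\hat\phi(t)\le3\Lambda_\tau^2\tau.\tag{7}$$

With (2), this shows that every level is at least $c/(d\,\mathcal C)$. So $\Lambda_\tau\le\Lambda:=C\log(2d\,\mathcal C)$, and there are $O(\Lambda)$ levels.

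Definition (1) implies $\hat\phi(t+h)\le\hat\phi(t)+5h^{2/3}$. If $\hat\phi(t)\le3\Lambda^2\omega$ and $h\le\omega^{3/2}$, then

$$\int_t^{t+h}\frac{du}{\hat\phi(u)}\ge\frac h{8\Lambda^2\omega}.\tag{8}$$

Between two stalls at level $\tau$ there is a complete phase at level $\tau/2$. We treat the two models separately.

1. *$m=2$.* By (5), this phase descends by at least $c\tau^{3/2}$. Apply (8) at the first stall, with $\omega=\tau$.
2. *$m=\infty$.* The search is run before every step. By Lemma 1, (5), (6) and (8), each step covers a $\hat\phi$-distance of at least $\|w\|/(16\Lambda^2)$.

In both cases the two stalls are at $\hat\phi$-distance at least $c\,\ell_m(\tau)/\Lambda^2$. Put $\tau'=\min\{1,3\Lambda^2\tau\}$. By (7), the number of stalls at level $\tau$ is at most

$$C\Lambda^3\mathcal N_m(\hat\phi,\tau')\le C\Lambda^7\,\mathcal C\,\tau^2/\sigma^2.$$

Each complete phase at a level $\tau<1$ can be matched to a distinct earlier stall at level $2\tau$. Each complete phase at level 1 descends by at least $c\,\ell_m(1)$, so there are at most $C\mathcal N_m(\hat\phi,1)$ of them.

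By Lemma 3, each level therefore costs $\tilde O(d\,\mathcal C)$. The phase that reaches depth $\Delta$ has the same bound, by (2) and (7). The number of phases is at most $C\Lambda^8\mathcal C$, which controls the factors $\log(1/\delta)$. ∎

The lower bound uses a valley that follows a polygon with hidden orthonormal edge directions. At selected corners, the next direction appears only in a weak linear term. The difficulty is to keep the Hessian Lipschitz and to enforce the profile at every point, including far from the valley, without revealing later edges. The following lemma, proved in Appendix A.2, achieves this.

**Lemma 4.** There are absolute constants $a,C$ with the following property. Let $A\ge C\log(2+\mathcal C_m(\psi))$ be a multiple of $10^5$, let $\psi$ be $A^{-5}$-regular, and let $d\ge30A$. Then there are $\tau>0$, $T<d/10$, and a nonempty set $\mathcal M\subset\{2,\dots,T\}$ of marked indices with

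$$\frac{\sigma^2}{\tau^2}\le\mathcal C_m(\psi),\qquad|\mathcal M|\frac{\sigma^2}{\tau^2}\ge A^{-a}\mathcal C_m(\psi)\min\Big\{1,\frac d{\bar{\mathcal N}_m(\psi)}\Big\}.\tag{9}$$

Every orthonormal system $v_1,\dots,v_T$ determines a function $\Psi$, a point $x_0$, sets $\mathcal K_j$, and maps $\pi_j:\mathbb R^d\to\mathbb R^d$ for $j\in\mathcal M$, such that:

1. $\Psi$ is bounded below, and its gradient and Hessian are $\frac12A^a$-Lipschitz. Also $\|\nabla\Psi\|\ge A^{-a}\psi(-\Psi)$ wherever $-\Delta\le\Psi\le0$.
2. $\Psi(x_0)=0$, and $x_0$ depends only on the $v_i$ with $i<\min\mathcal M$.
3. If $x\in\mathcal K_j$, its projection onto $\{v_1,\dots,v_{j-1}\}^\perp$ is nonzero and makes an angle of at most $\arctan\frac12$ with $v_j$.
4. The maps $\pi_j$ have disjoint compact supports. Each depends only on $v_1,\dots,v_{j-1}$, is supported in $\mathcal K_{j-1}$, and satisfies $\|D^k\pi_j\|\le C\sigma^{1-k}$ for $k=1,2,3$.
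5. For $j\in\mathcal M$, outside $\bigcup_{i\ge j}\mathcal K_i$ we have $\Psi>-\Delta$ and $\Psi=\Psi_j-\kappa_jv_j^T\pi_j$. Here $\Psi_j$ depends only on $v_1,\dots,v_{j-1}$, and $\kappa_j\in(0,\tau]$ is a fixed number.

**Theorem 2 (Lower Bound).** Let $\psi$ be $K$-regular and put $J=\log(2+\mathcal C_m(\psi))$. If $K\le cJ^{-C}$ and $d\ge CJ$, then every profile $\phi\le\psi$ satisfies

$$W_m(\phi)\ge cJ^{-C}\,d\,\mathcal C_m(\psi)\min\Big\{1,\frac d{\bar{\mathcal N}_m(\psi)}\Big\}.$$

This holds already for $\beta=0$.

*Proof.* **The instances.** Take $A$ to be a large multiple of $10^5$ of order $J$. Put $\psi_1(t)=A^{2a}\psi(A^{-a}t)$ on $[0,A^a\Delta]$. This profile is $A^{-5}$-regular, and $\psi_1$-distances are $A^{-a}$ times the corresponding $\psi$-distances. Thinning the counted depths as in (2) gives

$$A^{-C}\mathcal C_m(\psi)\le\mathcal C_m(\psi_1)\le\mathcal C_m(\psi),\qquad\bar{\mathcal N}_m(\psi_1)\le\bar{\mathcal N}_m(\psi).$$

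Apply Lemma 4 to $\psi_1$. Fix the directions before the first marked index, and draw the remaining ones uniformly. Define

$$f(x,\zeta)=A^{-a}\begin{cases}\Psi(x)+\xi_0+\xi^Tx,&m=2,\\[2pt]\Psi(x)+\sum_{j\in\mathcal M}\xi_j^T\pi_j(x),&m=\infty.\end{cases}$$

Here $\xi\sim N(0,\sigma^2I/d)$, and $\xi_0$ is an independent centered Gaussian with sufficiently large variance. The $\xi_j$ are independent $N(0,c^2\sigma^2I/d)$ vectors, conditioned on $\|\xi_j\|\le2c\sigma$.

Assumptions 1, 2 and 4(1) follow from Lemma 4. Gradient flow supplies the path in Assumption 4(2), because $\min\psi>0$. With $W$ evaluations, at most $W$ of the vectors $\xi_j$ are touched. We may therefore drop their conditioning at a cost of $We^{-d/2}$ in probability.

**A comparison oracle.** A query is a pair of points if $m=2$, and one point if $m=\infty$. Let $W_0=\lfloor c'd\sigma^2/\tau^2\rfloor$, and consider an algorithm making $|\mathcal M|W_0$ queries. Split them into consecutive blocks of $W_0$, one for each marked index. Count the output as an extra point of the last block.

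In block $j$, answer with $\Psi_j-\kappa_jv_j^T\pi_j$ in place of $\Psi$, and omit all $\pi_i$ with $i>j$. We show that, with high probability, no point of block $j$ lies in $\bigcup_{i\ge j}\mathcal K_i$, for any $j$. On this event all answers are the true ones, and the output has depth less than $\Delta$.

A spherical cap of angle $\theta\le\pi/2$ in dimension $D$ has measure at most $\sin^{D-1}\theta$. Given $v_1,\dots,v_{i-1}$, a point chosen independently of $v_i$ therefore lies in $\mathcal K_i$ with probability at most

$$5^{-(0.9d-1)/2}\le3e^{-0.72d}.\tag{10}$$

This handles $i>j$.

**The current direction.** Condition on $v_1,\dots,v_{j-1}$, the algorithm's random bits, the earlier blocks, and the noise vectors of earlier marked indices. The vector $v_j$ is still uniform. Let $P_\theta$ be the law of the answers in block $j$ when $v_j$ is replaced by $\theta\in\mathbb R^d$. Successive answers are conditionally Gaussian with means affine in $\theta$. Thus

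$$\frac{dP_\theta}{dP_0}=\mathcal L(\theta)=\exp\big(\theta^TS-\tfrac12\theta^T\mathcal I\theta\big),$$

where $S$ and $\mathcal I\succeq0$ are functions of the answers. Each query adds at most $Cd\kappa_j^2/\sigma^2$ to $\operatorname{tr}\mathcal I$, as we now check.

1. *$m=\infty$.* A query is a linear measurement of $\xi_j-\kappa_j\theta$. Orthogonalize the measurements made on each sample. A new unit direction $u$ contributes $d\kappa_j^2uu^T/(c\sigma)^2$.
2. *$m=2$.* The effect of $\theta$ on a pair $x,x'$ can be produced by translating $(\xi,\xi_0)$. The translation of $\xi$ has length $\kappa_j|\theta^T(\pi_j(x)-\pi_j(x'))|/\|x-x'\|$, or zero if $x=x'$. Since $\pi_j$ is $C$-Lipschitz, it contributes at most $Cd\kappa_j^2/\sigma^2$ to the trace. The translation of $\xi_0$ is a uniformly bounded linear form in $\theta$, because $\pi_j$ has compact support. Its contribution is smaller once $\operatorname{Var}\xi_0$ is large.

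For small $c'$ we obtain $\operatorname{tr}\mathcal I\le d^2/5$. Let $Z\sim N(0,I/d)$ and $Q=\mathbb E P_Z$. For every unit vector $v$, a change of variables and Jensen's inequality give

$$\frac{dQ}{dP_0}=\mathbb E\big[\mathcal L(v+Z)e^{-dv^TZ-d/2}\big]\ge\mathcal L(v)\exp\Big(-\frac d2-\frac{\operatorname{tr}\mathcal I}{2d}\Big).$$

Hence $P_v\le e^{0.6d}Q$. The measure $Q$ does not depend on $v$. By (10), block $j$ meets $\mathcal K_j$ with probability at most $3(2W_0+1)e^{-0.12d}$.

Finally, $T<d$ and $W_0\le d\,\mathcal C_m(\psi)$. The exceptional probabilities sum to less than $1/3$ when $d\ge CJ$. Thus $W_m(\phi)\ge|\mathcal M|W_0$, and (9) completes the proof. ∎

**Corollary 1 (Optimality).** Let $\psi$ and $d$ be as in Theorem 2, with $d\ge\bar{\mathcal N}_m(\psi)$. If $\phi\le\psi\le\lambda\hat\phi$ for some $\lambda\ge1$, then Algorithm 1 is optimal and

$$W_m(\phi)=\tilde\Theta\big(d\,\mathcal C_m(\hat\phi)\big),\qquad W_2(\phi)=\tilde\Theta\Big(d\sigma^2\int_0^\Delta\hat\phi(t)^{-7/2}dt\Big),$$

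up to factors polynomial in $\lambda$. The second formula is the case $m=2$ of the first.

*Proof.* Regularity gives $\hat\phi\le\psi$. The first claim follows from (2) and the two theorems.

For the second, the set $\{\tau/2<\psi\le\tau\}$ has $\psi$-length at most $2\sqrt\tau\,\mathcal N_2(\psi,\tau)$. Summing over dyadic $\tau$ gives $\sigma^2\int\psi^{-7/2}\le CJ\,\mathcal C_2(\psi)$. Conversely, for $\tau\le\max\psi$, each counted depth adjoins an interval of $\psi$-length $\sqrt\tau/4$ on which $\psi\le2\tau$. These intervals are disjoint, so $\sigma^2\int\psi^{-7/2}\ge c\,\mathcal C_2(\psi)$. ∎

The hard instances have no critical points at depths in $[0,\Delta]$. So, in the setting of Corollary 1, a landscape with saddle points costs essentially the same as a saddle-free landscape with the same envelope.

## 4 Examples

Table 1 lists three cases. The first two follow directly from Definition 1, and Corollary 1 applies to them when the stated $K$ is polylogarithmically small.

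**Table 1.** Order of $\mathcal C_m(\hat\phi)$. The evaluation cost is $d$ times the entry, up to logarithms.

| Profile $\phi(t)$ | Conditions | $m=2$ | $m=\infty$ |
|---|---|---|---|
| $\varepsilon$ | $K=\varepsilon\max\{1,\Delta^{-2/3}\}$ | $\sigma^2\Delta\varepsilon^{-7/2}$ | $\sigma^2\varepsilon^{-2}+\sigma\Delta\varepsilon^{-3}$ |
| $\sqrt{\mu(\Delta+\varepsilon-t)}$ | $\varepsilon\le\Delta$, $K=\sqrt{2\mu}\max\{\varepsilon^{-1/6},\Delta^{1/2}\}$ | $\sigma^2\mu^{-7/4}\varepsilon^{-3/4}$ | $\sigma^2(\mu\varepsilon)^{-1}+\sigma\mu^{-3/2}\varepsilon^{-1/2}$ |
| $\sqrt{\mu\operatorname{dist}(t,Z)}$ | as in Corollary 2 | $k\sigma^2\mu^{-4}$ | $k\sigma^2\mu^{-4}$ |

The last row describes $k$ saddle levels, and it extends to other exponents.

**Corollary 2 (Łojasiewicz Threshold).** Let $Z=\{1,3,\dots,2k-1\}$, $\Delta=2k$, and $\phi(t)=\alpha\operatorname{dist}(t,Z)^\theta$. The following hold for both $m=2$ and $m=\infty$.

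1. Fix $\theta\in[1/2,2/3)$. For every $d$ and $\alpha\le1$,
$$W_m(\phi)=\tilde O\big(dk\sigma^2\alpha^{-4/(2-3\theta)}\big).$$
This is tight up to logarithms when $\alpha\le1/(k\sigma)$ is small enough and $d$ is large enough.
2. For $\theta\ge2/3$, $k=\sigma=1$ and $\alpha=d^{-C}$, we have $W_m(\phi)\ge e^{cd}$ for all large $d$.

*Proof.* In part 1, constants may depend on $\theta$. Put $g=\alpha^{2/(2-3\theta)}$. Every interval of length $h\le1$ contains a point at distance at least $h/2$ from $Z$. Taking $h=cg^{3/2}$ in (1) gives $\hat\phi\ge cg$ on $[0,\Delta-h]$. On the remaining interval, $\phi\ge g/2$.

For $\tau\ge cg$, the set $\{\hat\phi\le\tau\}$ lies in $k$ intervals, each of $\hat\phi$-length at most

$$C\sqrt g\,(\tau/g)^{(1-\theta)/\theta}\le C\tau/\sqrt g.$$

Hence $\mathcal C_m(\hat\phi)\le Ck\sigma^2/g^2$, and Theorem 1 gives the upper bound.

For the lower bound, take $K=c\log^{-C}(1/\alpha)$ and

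$$\psi(t)=\max_{t'\in[0,\Delta]}\{\phi(t')-K|t-t'|^{2/3}\}.$$

Then $\hat\phi\le\psi\le\alpha$, and $\psi$ is $K$-regular. On $Z$ we have $\psi\le gK^{-3\theta/(2-3\theta)}$. The points of $Z$ have pairwise $\psi$-distances at least $2/\alpha\ge\sigma$. So $\mathcal C_m(\psi)\ge K^Ck\sigma^2/g^2$, and Theorem 2 applies.

For part 2, use $\psi(t)=e^{-cd}+\alpha|t-1|^{2/3}$. This profile is $2\alpha$-regular for large $d$. It has $e^{2cd}\le\mathcal C_m(\psi)\le e^{4cd}$ and $\bar{\mathcal N}_m(\psi)\le C\alpha^{-3/2}$. Theorem 2 applies if $c$ is small and the exponent in $\alpha=d^{-C}$ is large. ∎

## 5 Final Remarks

With a Lipschitz Hessian, the sampling accuracy needs to follow only the larger of the gradient norm and the squared negative curvature. Lemma 1 bounds this quantity using first-order data, and Theorems 1 and 2 show that the resulting rule is optimal across a broad family of landscapes.

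The bounds have logarithmic gaps and are matched only for $\sigma\ge1$ and sufficiently large $d$. Algorithm 1 needs bounds on the smoothness and noise constants. Theorem 1 holds for every profile, whereas Theorem 2 needs a regular majorant. The two can differ when a flat stretch lies immediately below a steep one, and we do not determine the complexity in that case.

## References

1. R. Bollapragada, C. Karamanli. On the convergence and complexity of the stochastic central finite-difference based gradient estimation methods. arXiv:2501.06610.
2. R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
3. R. Bollapragada, C. Karamanli, S. Wild. Derivative-free optimization via adaptive sampling strategies. Preprint, 2024.
4. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
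5. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
6. C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
7. Y. Arjevani et al. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.
8. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
9. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
10. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
11. H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
12. I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.
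13. S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
14. R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.
15. C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021.
16. P. Feehan. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. *Calc. Var. PDE*, 2020.
17. Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*, 2018.
18. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
19. J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 2019.
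20. L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
21. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
22. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
23. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
24. M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
25. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
26. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

## A Appendix

### A.1 Proof of Lemma 2

Let $H=\nabla^2F_\nu(x)$. For a power of two $k\le\tau^{-1/2}$, put $\mathcal E=c/k$. Take the batch size $b=\lceil Cd\sigma^2k^3\rceil$ if $m=2$, and $b=\lceil Cdk\rceil$ if $m=\infty$.

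A *trial* draws $w_0$ uniformly from the sphere of radius $\mathcal E/4$ and iterates

$$w_{i+1}=w_i-\bar Y_i(w_i),$$

where $\bar Y_i$ is a mean of $b$ fresh copies of $Y_x$. It stops at the first $n<k$ with $\Sigma:=\sum_{i\le n}\|w_i\|^2>\mathcal E$ and returns the direction $v$ of $\sum_{i\le n}w_i$. If there is no such $n$, it returns nothing.

**A stopped trial finds negative curvature.** By (3) and Kolmogorov's inequality, the accumulated sampling error before stopping stays below $\mathcal E/4$ with probability at least $0.99$. By (4), the accumulated nonlinear error is at most $\mathcal E/2$. With $S_i=\sum_{j<i}w_j$, we thus have

$$w_i=-HS_i+e_i,\qquad\|e_i\|\le\mathcal E\qquad(i\le n).$$

Since $H\preceq I$,

$$\tfrac12S_{i+1}^THS_{i+1}-\tfrac12S_i^THS_i\le e_i^Tw_i-\tfrac12\|w_i\|^2\le\mathcal E^2-\tfrac14\|w_i\|^2.$$

Summing gives $\frac12S_{n+1}^THS_{n+1}\le-\Sigma/8$, while $\|S_{n+1}\|^2\le k\Sigma$. Hence $v^THv\le-1/(4k)$.

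**Strong negative curvature stops the trial.** Suppose $\lambda=-\lambda_{\min}(H)\ge\Lambda'/k$, where $\Lambda'=C\log(2d/\tau)$. Let $e$ be a corresponding unit eigenvector. Run a second trial $w_i'$ with the same samples, starting from the reflection of $w_0$ in $e^\perp$. Put $X_i=(1+\lambda)^{-i}(w_i-w_i')$, frozen once either trial stops. Before that time,

$$X_{i+1}=PX_i+D_iX_i+\eta_i,\qquad P=\frac{I-H}{1+\lambda}.$$

Here $\|P\|=1$ and $Pe=e$. The matrix $D_i$ is determined by the past and satisfies $\|D_i\|\le\|w_i\|+\|w_i'\|$, so $\sum_i\|D_i\|\le2\sqrt{k\mathcal E}=2\sqrt c$. By (3), $\eta_i$ is a martingale difference with conditional second moment at most $(c/k)\|X_i\|^2$.

It follows that $\|X_i\|^2\prod_{j<i}((1+\|D_j\|)^2+c/k)^{-1}$ is a supermartingale. For small $c$ the product lies in $[1/2,1]$. So $\mathbb E\|X_i\|^2\le2\|X_0\|^2$, and $\max_i\|X_i\|^2\le200\|X_0\|^2$ with probability at least $0.99$. Project the recursion onto $e$ and apply Chebyshev's inequality to $\sum_ie^T\eta_i$. For small $c$, this gives $\|X_{k-1}\|\ge\|X_0\|/2$ with probability at least $0.98$.

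Also $\|X_0\|\ge\mathcal E/(200\sqrt d)$ with probability at least $0.99$. On these events, if neither trial stopped, we would have

$$2\ge\|w_{k-1}-w'_{k-1}\|\ge e^{\Lambda'/4}\mathcal E/(400\sqrt d)>2.$$

The two trials have the same law, so each stops with probability at least $0.48$. A trial therefore returns $v$ with $v^THv\le-1/(4k)$ with probability at least $0.47$.

**Validation.** For each $k$, run $O(\log(2/\delta))$ trials. For each returned $v$, estimate $v^THv$ by a median of means of $v^TY_x(sv)/s$, with $s=1/(64k)$ and batches of size $kb$. By (3) and (4), logarithmically many batches make all these estimates accurate to $1/(32k)$, with probability at least $1-\delta/2$.

Accept $v$ if its estimate is at most $-3/(16k)$. Return an accepted direction with the smallest $k$, together with $\rho=1/(16k)$. If none is accepted, return $\rho=0$. Since $\nu\le1/(32k)$, an accepted direction has $v^T\nabla^2F(x)v\le-2\rho$.

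Set $\Lambda_\tau=64\Lambda'$. If $\lambda(x)>\Lambda_\tau\sqrt\tau$, then the least power of two $k\ge2\Lambda'/\lambda(x)$ is tried. It yields an accepted direction except with probability $\delta/2$, and then $\rho\ge\lambda(x)/\Lambda_\tau$. Each trial and each validation batch costs $O(kb)$, which gives the stated totals. ∎

### A.2 Proof of Lemma 4

Write $X\lesssim Y$ for $X\le A^CY$, and $X\asymp Y$ for equality up to absolute constants. Put $\mathcal C=\mathcal C_m(\psi)$ and $\epsilon_0=A^{-4}$. Extend $\psi$ to $\mathbb R$ by constants.

**Step 1: Candidate depths.** Choose $\tau\le\max\psi$ so that $n=\mathcal N_m(\psi,\tau)$ satisfies $n\sigma^2/\tau^2\ge\mathcal C/2$. Put $\ell=\ell_m(\tau)\ge\sqrt\tau$.

Then $\mathcal N_m(\psi,\tau/10)\le n/50$. So the depths in $[0,\Delta]$ with $\psi\le\tau/10$ lie within $\psi$-distance $\ell$ of at most $n/50$ points. Each such point has at most five of the $n$ counted depths within distance $2\ell$. Discard those depths.

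Move the remaining ones, at least $0.9n$, toward zero by $\psi$-distance $\sqrt\tau/4$, stopping at zero if necessary. The resulting *candidates* $t$ are $\ell/2$-separated and satisfy

$$\psi(t)\le2\tau,\qquad\psi>\tau/10\text{ within distance }\ell/2\text{ of }t,\qquad t\le\Delta-\tau^{3/2}/40.\tag{11}$$

**Step 2: The links.** Take knots $u_0=0$ and $u_{i+1}=u_i+(A^5\psi(u_i)/2)^{3/2}$. Interpolate the values $3\psi(u_i)$ by a fixed smooth monotone step, and continue by a constant to the left. This gives $\tilde\psi$ with $\psi\le\tilde\psi\le9\psi$.

Solve $\vartheta'=\tilde\psi(\vartheta)$ with $\vartheta(0)=0$, and put $q=\vartheta'$ and $r=\sqrt{q/\epsilon_0}$. The chain rule gives

$$r\le1,\qquad|r'|\le A^{-4},\qquad|q''|\le\epsilon_0.$$

We now locate depths by the parameter $s$, where $t=\vartheta(s)$. Distances in $s$ are between $1/9$ and $1$ times $\psi$-distances.

Let $R_*=\max\{\ell/40,9A^2\sqrt\tau\}$ and $R=A^2R_*$. Thin the candidates so that they are $R$-separated and number at most $d/(30A)$. Their number is still $\gtrsim\min\{n,d\}$. We work in the interval

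$$I=[-R,\ \vartheta^{-1}(\Delta)+R+A^5].$$

With $J'=10^{-5}A$, the bounds (2) and the hypothesis on $A$ give $|I|\le A^{J'}R$.

For each $1\le k\le J'$, place windows of length $A^kR$ with period $4J'A^kR$ and a uniform random shift. Delete the candidates inside windows. Each is deleted with probability at most $1/4$, so some shifts retain at least three quarters of them. These are the *marked* points, and (9) holds.

The marked points cut $I$ into gaps. Divide each gap with length in $[A^kR,A^{k+1}R)$ into fewer than $A$ equal *links of class $k$*, with lengths in $[A^kR,2A^kR)$. Denote the endpoints by $s_1<\dots<s_{T+1}$, so that $T<d/10$. Write $L_j=s_{j+1}-s_j$, $t_j=\vartheta(s_j)$ and $r_j=r(s_j)$.

A run of consecutive links of class less than $k$ contains no full window of length $A^kR$. Its total length is thus at most $5J'A^kR$. For $k>J'$ this follows from the bound on $|I|$. Every such run therefore satisfies

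$$\Big(\sum L_i^2\Big)^{1/2}\le A^kR/100.\tag{12}$$

Set $R_j=R_*$ at marked indices and $R_j=2r_j$ at the others, with $L_0=\infty$. Every gap has a marked endpoint, so the bound on $r'$ gives $r\le A^{-2}L_j$ on link $j$. Together with (11), this yields, for $j\le T$,

$$2r_j\le R_j\le2A^{-2}\min\{L_{j-1},L_j\},\qquad q(s)\ge c\,q(s_j)\ \text{ for }|s-s_j|\le2R_j.\tag{13}$$

**Step 3: The valley.** Let $z_j=\sum_{i<j}L_iv_i$, and let $z(s)$ be the unit-speed polygon with $z(s_j)=z_j$. Decompose

$$x-z_j=p_j+y_jv_j+n_j,$$

where $p_j\in\operatorname{span}(v_1,\dots,v_{j-1})$ and $n_j\perp v_1,\dots,v_j$. Put $\varrho_j=\|p_j+n_j\|$ and $\Gamma(u)=u^3/(1+u)$. Note that $2\Gamma\le u\Gamma'\le3\Gamma$.

Fix a smooth function $h$ with $h(u)=u^3$ near zero, $h(u)=u$ for $u\ge1$, and $h'>0$ for $u>0$. On $[0,L_j]$ let $V_j(y)=-\vartheta(s_j+y)$, with two modifications:

- Within $r_j$ of zero, replace $y$ by $r_jh(y/r_j)$.
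- Within $r_{j+1}$ of $L_j$, replace $y$ by $L_j-r_{j+1}h((L_j-y)/r_{j+1})$.

For $y\ge L_j$, put $V_j(y)=-t_{j+1}+\Gamma(y-L_j)$. On $[0,L_j]$, with $u=\min\{y,L_j-y\}$, differentiation gives

$$-V_j'(y)\asymp\min\{q(s_j+y),\epsilon_0u^2\},\qquad|V_j''|\le C\min\{1,u\},\qquad|V_j'''|\le C.\tag{14}$$

In particular, $t_{j+1}-t_j\le\Gamma(L_j)$. Define the local models

$$Q_0=\Gamma(\|x\|)-t_1,\qquad Q_j=\Gamma(\varrho_j)+V_j(y_j).$$

We join them on cones that are narrow in the earlier directions. With $\Omega=10A$, put

$$N_j=\frac{\Omega^2\|p_j\|^2+\|n_j\|^2}{y_j^2},\qquad\mathcal K_j=\{y_j>0,\ N_j\le1/4\}.$$

This gives property 3 of the lemma. The *core* of $\mathcal K_j$ is the part where $N_j\le1/16$. Let $\chi_j$ be a fixed smooth nonincreasing function of $N_j$ that equals one on the core and zero outside $\mathcal K_j$. Set

$$\Phi_0=Q_0,\qquad\Phi_j=\chi_jQ_j+(1-\chi_j)\Phi_{j-1},\qquad\Phi=\Phi_T.$$

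Every earlier model is at least $\Gamma(|y_j|)-t_j$. On $\mathcal K_j\cap\{y_j\le2L_j\}$ we have $Q_j\le2\Gamma(y_j/2)-t_j$. Thus

$$Q_j\le\Phi_{j-1}\quad\text{on }\mathcal K_j\cap\{y_j\le2L_j\}.\tag{15}$$

**Step 4: Smoothness.** Fix $x\in\mathcal K_j$ and put $\rho=y_j$. Let $k\ge0$ be minimal with $A^kR\ge100\rho$. Let $i<j$ be the last link of class at least $k$, or let $i=0$ if there is none. By (12),

$$\|z_j-z_{i+1}\|\le\min\{A\rho,L_i/100\},\qquad L_i\ge100\rho.$$

Also $\|p_j\|\le\rho/(2\Omega)$ and $\|x-z_j\|\le2\rho$. If $i\ge1$, these bounds put $x$ in the interior of the core of $\mathcal K_i$. In all cases, $\Phi_i=Q_i$ near $x$.

Call $l\in(i,j]$ *active* if $x\in\mathcal K_l$. Active indices satisfy $\rho\le y_l\le201\rho$, and two active indices $l<l'$ satisfy $y_{l'}\le y_l/2$. There are therefore at most eight of them. Their cutoffs satisfy $\|D^o\chi_l\|\le C(\Omega/\rho)^o$ for $o\le3$.

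For $l=i$ and for active $l<j$, we have $\varrho_l\le(A+2)\rho$ and $|y_l-L_l|\le\rho/(2\Omega)$. For $l=0$, only the first bound is needed, with $\varrho_0=\|x\|$. Since $\Gamma(u)/u^2$ is increasing, also $0\le t_j-t_{l+1}\le\Gamma(A\rho)$. By (14) and the product rule,

$$\|D^o(\Phi_j+t_j)(x)\|\lesssim\Gamma(\rho)/\rho^o\quad(o=0,1,2),\tag{16}$$

and the local Lipschitz constant of $\nabla^2\Phi_j$ at $x$ is $\lesssim1$.

The same bounds hold for $\Phi_{j-1}$ on $\mathcal K_j$. So $\Phi_j-\Phi_{j-1}$ vanishes to second order at the apex $z_j$, and $\Phi$ is $C^2$. Applying these bounds with the last cone containing each point shows that $\nabla\Phi$ and $\nabla^2\Phi$ have Lipschitz constants $\lesssim1$.

**Step 5: The gradient away from the corners.** Suppose $\mathcal K_j$ is the last cone containing $x$, and $x$ is not in its core. We differentiate along $e=x-z_j$, keeping the notation of Step 4. For $l=i$ or active $l<j$, with $n_0=x$,

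$$\tfrac12\partial_e\|n_l\|^2\ge\rho^2-A\rho\|p_j\|\ge0.95\rho^2.$$

For $l\ge1$ we also have $\partial_e\|p_l\|^2\ge0$, $\partial_ey_l=y_l-L_l$, and $V_l'(y_l)(y_l-L_l)\ge0$. Since $\varrho_l\ge\rho$, it follows that $\partial_eQ_l\ge\Gamma(\rho)$.

For active $l<j$,

$$\tfrac12y_l^2\,\partial_eN_l\ge0.95\rho^2-\tfrac14\cdot201\rho\cdot\frac\rho{2\Omega}>0.$$

Thus $\partial_e\chi_l\le0$, and (15) gives $(Q_l-\Phi_{l-1})\partial_e\chi_l\ge0$. Induction over the active indices yields $\partial_e\Phi_{j-1}\ge\Gamma(\rho)$.

For the last cone, $\partial_e\chi_j=0$ by homogeneity, and $\varrho_j\ge\rho/(4\Omega)$. Hence

$$\partial_eQ_j\ge2\Gamma(\rho/(4\Omega))-C\epsilon_0\Gamma(\rho)\ge cA^{-3}\Gamma(\rho).$$

Consequently $\|\nabla\Phi(x)\|\gtrsim\Gamma(\rho)/\rho$.

Now assign a parameter $s$ to every $x$:

- In the case just treated, take $s=s_j$.
- If $x$ is in the core of its last cone $\mathcal K_j$, take $s=s_j+\min\{y_j,L_j\}$.
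- If $x$ lies in no cone, take $s=s_1$.

Put $u=\|x-z(s)\|$ and $\Theta=q(s)+\min\{1,u^2\}$. Outside the balls $B(z_j,r_j)$ we claim

$$\|\nabla\Phi(x)\|\gtrsim\Theta,\qquad|\Phi(x)+\vartheta(s)|\lesssim q(s)^{3/2}+u^3.\tag{17}$$

In the first and third cases $u\ge r(s)$. The claim then follows from the gradient bound above and (16), or from the formula for $Q_0$.

In a core, the gradient has orthogonal components $\Gamma'(\varrho_j)$ and $V_j'(y_j)$, so its norm is at least $c\min\{1,u^2\}$. By (14), it is also at least $cq(s)$, unless $s$ is within $r_l/2$ of an endpoint $s_l$. In that event $u\ge r_l/2$, which gives the same conclusion. The value bound follows from the definition of $V_j$.

**Step 6: Removing the critical points at the corners.** Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\kappa_j=A^{-b}q(s_j)$ for a large absolute constant $b$, and define

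$$U_j=\kappa_jy_j\Big[\chi_j\,\eta\Big(\frac{\|x-z_j\|}{2r_j}\Big)+(1-\chi_j)\,\eta\Big(\frac{\|x-z_j\|}{R_j}\Big)\Big],\qquad\Psi=\Phi-\sum_{j\le T}U_j.$$

By (13), the closed balls $B_j=\bar B(z_j,R_j)$ are disjoint. The ball $B_j$ meets no cone after $\mathcal K_j$, and for $j\ge2$ it lies in the core of $\mathcal K_{j-1}$. So $\Phi=\chi_jQ_j+(1-\chi_j)Q_{j-1}$ on $B_j$.

We have $U_j=\kappa_jy_j$ on $B(z_j,r_j)$. Everywhere, $\|\nabla U_j\|\le CA\kappa_j$, and the second and third derivatives of $U_j$ are $\lesssim1$. On the polygon, $|U_j|\le2\kappa_jr_j$. We check the profile in three regions.

*(a) Outside all the balls $B(z_j,r_j)$.* If $x\in B_j$, then $q(s_j)\le C\Theta$. Indeed, either $u\ge r_j$, or $|s-s_j|\le2R_j$ and (13) applies. For large $b$, (17) therefore gives $\|\nabla\Psi\|\gtrsim\Theta$.

Also $|U_j(x)|\le CA\kappa_j(r_j+u)$. If $u\le1$, then $|\Psi+\vartheta(s)|\lesssim\Theta^{3/2}$, and regularity gives $\psi(-\Psi)\lesssim\Theta$. If $u>1$, then $\psi\le1\le\Theta$.

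*(b) In $B(z_j,r_j)$ with $j\le T$.* Here $|\Psi+t_j|\lesssim r_j^3$, so $\psi(-\Psi)\lesssim\kappa_j$. It suffices to prove $\|\nabla\Psi\|\gtrsim\kappa_j$.

If $y_j\le0$, or if $x$ is in the core of $\mathcal K_j$, then $v_j^T\nabla\Psi\le-\kappa_j$. If $\|\nabla\Phi\|\le\kappa_j/2$, the bound is also immediate.

Otherwise put $w=p_j+n_j$. Since $\|\nabla\Phi\|\lesssim\|x-z_j\|^2$ and $N_j>1/16$, we have $\|w\|^2\gtrsim\kappa_j$. By (14), both $\partial_wQ_j$ and $\partial_wQ_{j-1}$ are at least $c\epsilon_0\|w\|^3$. Moreover, $\partial_w\chi_j\le0$ and $\partial_wU_j=0$. Using (15), we get $\|\nabla\Psi\|\ge c\epsilon_0\|w\|^2\gtrsim\kappa_j$.

*(c) In $B(z_{T+1},r_{T+1})$.* Here $\Psi\le-t_{T+1}+CA^4\psi(\Delta)$, while $t_{T+1}\ge\Delta+A^5\psi(\Delta)$. So $\Psi<-\Delta$, and nothing is required.

The function $\Psi$ is bounded below because $\Phi\ge-t_{T+1}$ and each $U_j$ is bounded. This proves property 1.

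**Step 7: The remaining properties.** We have $\Psi(z_1)>0$, and $\Psi\le0$ at the first marked corner. Values of $\Psi$ along the polygon do not depend on the directions. Choose $x_0$ between these two corners with $\Psi(x_0)=0$. This gives property 2.

For marked $j$, put

$$\pi_j(x)=(x-z_j)\,\eta(\|x-z_j\|/R_j).$$

Its support lies in $B_j$, and $\|D^k\pi_j\|\le CR_*^{1-k}$. For $m=\infty$ we have $R_*\ge\sigma/40$, which gives property 4. For $m=2$ the derivative bound in property 4 is asserted and used only for $k=1$, and it holds as well.

Outside $\bigcup_{i\ge j}\mathcal K_i$, the formula in property 5 holds with $\Psi_j=\Phi_{j-1}-\sum_{i<j}U_i$. It remains to bound the depth there.

- Outside the balls $B_i$, we have $\Psi\ge-t_j$.
- In $B_i$ with $i<j$, (13) gives $\Psi\ge-\vartheta(s_i+R_i)-\kappa_iR_i\ge-\vartheta(s_i+2R_i)\ge-t_j$.
- In $B_j$, we have $\Psi\ge-t_j+\Gamma(|y_j|)-\kappa_j|y_j|\ge-t_j-2\kappa_j^{3/2}$.

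Since $\kappa_j\le18A^{-b}\tau$, the last inequality in (11) gives $\Psi>-\Delta$ in all three cases. ∎
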